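\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\blam}{\boldsymbol{\lambda}}

\begin{document}

\title{Stochastic Graph Neural Networks: Sharp Variance Bounds for Every Filter and Every Filter Order}
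\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic graph neural network (SGNN) draws a new random graph for each signal shift, so its output is random. Gao and Isufi bounded the output variance, to first order in the edge probabilities, by a multiple of $KC_L^2$ and of the number of random edges, where $K$ is the filter order and $C_L$ the Lipschitz constant of the frequency response. We show that the worst-case variance of each individual filter equals, up to universal constants, an explicit quadratic form that involves only the two endpoints of the frequency interval $[-\theta\rho,\rho]$. This yields a non-asymptotic bound for SGNNs in which the node degree replaces the number of edges. It also determines the optimal replacement for the factor $K$. That factor is exactly $1$ for $\theta=1$, at most $9$ for $\theta=0$, and of order $\min\{(1-\theta)^{-2},\ln(e+(1-\theta)K)\}$ in general. The matching lower bounds hold on unweighted graphs. We further prove that frequency discrimination has an unavoidable cost in worst-case variance. For symmetric intervals, we show that the SGNN output obeys a dimension-free Bernstein inequality with the optimal variance parameter.
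\end{abstract}

\section{Introduction}

Signals recorded on sensor, communication and social networks are commonly processed by graph neural networks (GNNs), which alternate graph filters with pointwise nonlinearities. A GNN can be evaluated through exchanges between neighboring nodes. In a physical network, however, links appear and disappear between exchanges, and two runs on the same input give different outputs. A user of such a system needs to know how large this difference can be.

For deterministic changes of the graph, the work in \cite{gama} related the sensitivity of a GNN to the smoothness of its filters, and \cite{kenlay} treated edge rewiring. The analysis in \cite{wang} lets the perturbation be random, while \cite{zhang} averages over the input signals. When the graph is redrawn at every shift, variance bounds for linear filters were given in \cite{isufi,saad}, and the expected distance of a GNN from its nominal output was bounded in \cite{stab}. Stochastic graph neural networks (SGNNs) were introduced in \cite{sgnn} together with a first-order bound on their variance. A counterpart for fading channels, with constants that grow with the size and degree of the graph, appears in \cite{air}.

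The closest work is that of Gao and Isufi \cite{source}. They train SGNNs under a variance constraint, and their variance theorem \cite[Thm.~1]{source} extends the bound of \cite{sgnn} to graphs that both lose and gain edges. The filters enter this bound through $KC_L^2$, which is read there as a trade-off between robustness and discrimination. The bound has unspecified higher-order terms and comes without a converse. It therefore leaves open which property of a filter governs the variance, and whether long filters are really noisier than short ones. We answer both questions and strengthen that theorem. The duality and convergence results of \cite{source} are not revisited. Our contributions are the following.

\begin{enumerate}[(i)]
\item \emph{Variance analysis (Section \ref{sec:var})}: We bound the SGNN variance, for all edge probabilities, through a quadratic form $Q$ in the filter coefficients. In terms of $C_L$, the factor $K$ is replaced by a factor $\kappa$ that is bounded on symmetric and on nonnegative frequency intervals, and is $O(\ln(eK))$ on all intervals.
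\item \emph{Tightness and discrimination (Section \ref{sec:tight})}: We prove that $Q$ gives the worst-case variance of \emph{every} filter up to universal constants. We also prove that $\kappa$ has the optimal order for every interval and every $K$, including its logarithmic regime. A lower bound on the cost of discrimination follows.
\item \emph{Concentration (Section \ref{sec:conc})}: On symmetric intervals, we replace the Markov-type deviation bound of \cite[Prop.~1]{source} by an exponential one.
\end{enumerate}

Several tools are borrowed. The partial derivatives that define $Q$ occur in the expansions of \cite{sgnn,source}, where they are bounded one at a time. We bound them jointly with the maximal inequality of Hardy and Littlewood \cite{HL}. The orthogonal decomposition of a filter adapts the one used for products of random matrices in \cite{HNTW}. The step from filters to networks uses the Efron--Stein inequality \cite{BLM}, and the tail bound follows the entropy method of Bobkov and Ledoux \cite{BL}; see also \cite{Wu}. Section \ref{sec:end} concludes, and the appendices contain the proofs.

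\section{Stochastic Graph Neural Network}

Let $\mathcal G$ be an undirected, unweighted graph on $n$ nodes. Its shift operator is the adjacency matrix or the Laplacian, and a graph signal is a vector $\bx\in\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean and the operator norm.

\begin{definition}[GRES$(p,q)$ model \cite{source}]
Fix $M_d$ edges and $M_a$ non-edges of $\mathcal G$. A realization deletes each of the former with probability $p$ and inserts each of the latter with probability $q$, all independently.
\end{definition}

The shift operator of a realization is $\bS=\bS^\circ+\sum_e\xi_e\bB_e$. Here $\bS^\circ$ is deterministic, $\bB_e$ is the shift operator of the single edge $e$, and $\xi_e$ is Bernoulli with mean $\pi_e\in\{1-p,q\}$. Edges with $\pi_e\in\{0,1\}$ are absorbed in $\bS^\circ$. Set
\begin{equation}\label{eq:v}
\bar\bS=\E\bS,\qquad \bSig=\E(\bS-\bar\bS)^2=\sum_e\pi_e(1-\pi_e)\bB_e^2,\qquad v=\|\bSig\|.
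\end{equation}

\noindent\textbf{Architecture \cite{sgnn}.} A stochastic graph filter of order $K\ge1$ is the matrix
\[
\bH=h_0\bI+\sum_{k=1}^Kh_k\bS_k\cdots\bS_1,
\]
where the $\bS_k$ are independent copies of $\bS$. Its mean is $\bar\bH=\bar h(\bar\bS)$, with $\bar h(\lambda)=\sum_kh_k\lambda^k$. An SGNN with $L\ge2$ layers computes
\begin{equation}\label{eq:sgnn}
\bx_\ell^f=\sigma\Big(\sum_g\bH_\ell^{fg}\bx_{\ell-1}^g\Big),\qquad \ell=1,\dots,L.
\end{equation}
There is one input $\bx_0^1=\bx$, there are $F$ features in each hidden layer, and there is one output $\bPhi=\bx_L^1$. As in \cite{sgnn,source}, different filters use independent realizations. For a random signal $\by$ we write $\Var[\by]=\E\|\by-\E\by\|^2/n$.

\smallskip
\noindent\textbf{Problem motivation.} Under Assumptions \ref{as:h}--\ref{as:s} below, and assuming also that $\sigma$ never increases the variance of a random variable, \cite[Thm.~1]{source} states
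\begin{equation}\label{eq:old}
\Var[\bPhi]\le\frac{4KC_L^2}{n}\big(M_dp(1-p)+M_aq(1-q)\big)\sum_{\ell=1}^LF^{2L-3}C_\sigma^{2\ell-2}\|\bx\|^2+O(p^2(1-p)^2)+O(q^2(1-q)^2).
\end{equation}
To certify a variance constraint at given $p$ and $q$, one needs a bound with no unspecified terms. To conclude that such a constraint limits discrimination, one needs a lower bound. We provide both.

\section{Variance Analysis}\label{sec:var}

\subsection{Frequency Response and Endpoint Energy}

The frequency response of a filter is $h(\blam)=h_0+\sum_{k=1}^Kh_k\lambda_1\cdots\lambda_k$ for $\blam\in\Lambda^K$ \cite{sgnn}. Throughout,
\[
\Lambda=[-\theta\rho,\rho],\qquad \rho>0,\quad 0\le\theta\le1,
\]
is an interval that contains the spectra of all realizations. The smallest interval containing these spectra has this form, with $\theta=0$ for Laplacians and, by the Perron--Frobenius theorem, $0<\theta\le1$ for adjacency matrices. By convexity, $\Lambda$ also contains the spectrum of $\bar\bS$.

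\begin{definition}[Endpoint energy]
The $r$th tail of the filter is $t_r(\lambda)=\rho^{r-1}\sum_{k=r}^Kh_k\lambda^{k-r}$. With $\bt(\lambda)=[t_1(\lambda),\dots,t_K(\lambda)]^\top$, the endpoint energy is
\[
Q(h)=Q_+(h)+Q_-(h),\qquad Q_+(h)=\|\bt(\rho)\|^2,\qquad Q_-(h)=\|\bt(-\theta\rho)\|^2 .
\]
We also set $G(h)=\sum_{r=1}^K\max_{\lambda\in\Lambda}t_r(\lambda)^2$.
\end{definition}

The energy $Q$ is a convex quadratic form in the coefficients, and Horner's rule evaluates it in $O(K)$ operations. For $\rho=1$, $Q_+$ is the local Dirichlet integral of $\bar h$ at $1$ \cite{RS}. The next proposition shows that $t_r$ is the gain applied to noise that enters at the $r$th shift.

\begin{proposition}\label{prop:filter}
Let $\bE_r=\bS_r-\bar\bS$, $\bz_0=\bx$ and $\bz_r=\bS_r\bz_{r-1}/\rho$. Every stochastic graph filter satisfies
\begin{equation}\label{eq:exact}
n\Var[\bH\bx]=\sum_{r=1}^K\E\|t_r(\bar\bS)\bE_r\bz_{r-1}\|^2\le v\,G(h)\|\bx\|^2 .
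\end{equation}
If $\theta<1$ and $|h|\le1$ on $\Lambda^K$, then also $n\Var[\bH\bx]\le4\frac{1+\theta}{1-\theta}\|\bx\|^2$.
\end{proposition}
\begin{proof}See Appendix \ref{app:filter}.\end{proof}

\subsection{Variance of the SGNN}

We keep the first two assumptions of \cite{source}.

\begin{assumption}\label{as:h}
Each filter satisfies $|h(\blam)|\le1$ and $|h(\blam)-h(\blam')|\le C_L\|\blam-\blam'\|$ on $\Lambda^K$.
\end{assumption}
\begin{assumption}\label{as:s}
The function $\sigma$ is $C_\sigma$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

Let $w_\ell$ be the number of input--output paths through one filter of layer $\ell$. Thus $w_1=w_L=F^{L-2}$, and $w_\ell=F^{L-3}$ otherwise. Summing over all filters gives
\[
\Gamma:=\sum_{\ell,f,g}w_\ell^2=2F^{2L-3}+(L-2)F^{2L-4}.
\]
For $\theta=1$, put $\kappa=1$ and $a=0$. For $\theta<1$, put
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{K,\ \Big(\frac{3+\theta}{1-\theta}\Big)^2,\ 30+4\ln\big(1+(1-\theta)K\big)\Big\},\qquad a=\min\Big\{v\max_{\ell,f,g}G(h_\ell^{fg}),\ 4\,\frac{1+\theta}{1-\theta}\Big\}.
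\end{equation}
Finally, let $\mu=(1+a)^{\min\{L-1,2\}}(1+a/F)^{\max\{L-3,0\}}$.

\begin{theorem}\label{thm:upper}
Let the SGNN \eqref{eq:sgnn} satisfy Assumptions \ref{as:h}--\ref{as:s}. For all $p$, $q$ and $\bx$,
\begin{equation}\label{eq:main}
\Var[\bPhi]\le\frac{\mu\,v\,C_\sigma^{2L}}{n}\sum_{\ell,f,g}w_\ell^2\,G(h_\ell^{fg})\,\|\bx\|^2,
\end{equation}
and each filter satisfies $G(h)\le\min\{9Q(h),\kappa C_L^2\}$. In particular,
\begin{equation}\label{eq:lip}
\Var[\bPhi]\le\frac{\mu\,\kappa\,C_L^2\,v\,\Gamma\,C_\sigma^{2L}}{n}\|\bx\|^2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

We compare the theorem with \eqref{eq:old} factor by factor.
\begin{enumerate}[(1)]
\item \emph{Filter property.} We always have $\kappa\le K$, and $\kappa\le9$ for $\theta\in\{0,1\}$. The bound through $Q$ can be smaller still. On $\Lambda=[0,1]$, the response $h(\blam)=\lambda_1\cdots\lambda_{K-1}(\lambda_K-1)$ with $K\ge2$ has $Q=3$. Its gradient at $(1,\dots,1,0)$ has norm $\sqrt K$, so $KC_L^2\ge K^2$.

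\item \emph{Graph stochasticity.} Let $d=\max_i\sum_{e\ni i}\pi_e(1-\pi_e)$. For adjacency matrices, $\bSig$ is diagonal and $v=d$. For Laplacians, $\bB_e^2=2\bB_e$, so $\bSig$ is twice a weighted Laplacian of maximum degree $d$, and $v\le4d$. Only the random edges at one node are counted, and $d\le M_dp(1-p)+M_aq(1-q)$.

\item \emph{Architecture.} We have $\Gamma\le LF^{2L-3}$. The extra assumption on $\sigma$ in \cite{source}, applied to two-point variables, makes $\sigma$ $1$-Lipschitz. In that case we may use $c_\sigma=\min\{C_\sigma,1\}$ in \eqref{eq:lip}, and $Lc_\sigma^{2L}\le\sum_\ell C_\sigma^{2\ell-2}$.

\item \emph{Higher-order terms.} These are contained in the explicit factor $\mu=1+O(v)$. For $\theta=1$ we have $\mu=1$. For $\theta=0$ we have $\mu\le25e^{4L/F}$, whatever the graph, the order and the probabilities.
\end{enumerate}
Together these comparisons show that \eqref{eq:lip} implies \eqref{eq:old}.

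\begin{remark}
The proof of \cite[Lemma~2]{source} deduces $\|\bH\|\le1$ from $|h|\le1$. This holds for $\theta=1$ (Lemma \ref{lem:lip}) but not in general. Take Laplacians on three nodes, $\Lambda=[0,3]$ and $h=1-\lambda_1\lambda_2/9$. If $\bS_1$ has the edges $\{1,2\},\{2,3\}$ and $\bS_2$ has only $\{2,3\}$, then $\bH$ maps $(1,0,0)$ to $(1,1/9,-1/9)$. Our proof accounts for such amplification through $\mu$. We do not know the optimal value of $\mu$ when $\theta<1$.
\end{remark}

\begin{remark}
Proposition \ref{prop:filter} and Theorem \ref{thm:upper} use only that the shifts are i.i.d.\ symmetric matrices with spectra in $\Lambda$. With $v=\|\E(\bS-\bar\bS)^2\|$, they also cover weighted graphs, normalized shifts and dependent edges within a realization.
\end{remark}

\section{Tightness and Discrimination}\label{sec:tight}

Replacing $\bS$ by $\bS/\rho$ and $h_k$ by $\rho^kh_k$ changes neither $\bH$ nor the products $vG$, $vQ$ and $vC_L^2$. We use this normalization in this section and in the appendices, so that $\Lambda=[-\theta,1]$.

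\subsection{Worst-Case Variance of a Given Filter}

For fixed coefficients, define
\[
V_\theta(h)=\sup\frac{n\Var[\bH\bx]}{v\|\bx\|^2}.
\]
The supremum is over all $\bx\ne\mathbf 0$ and all GRES models with $v>0$ on unweighted graphs, with the adjacency or Laplacian matrices divided by any $\rho>0$ that places their spectra in $[-\theta,1]$.

\begin{theorem}\label{thm:each}
For every $\theta\in[0,1]$, every order $K$ and every filter $h$,
\begin{equation}\label{eq:each}
\max\Big\{Q_+(h),\frac{Q(h)}{180}\Big\}\le V_\theta(h)\le9\,Q(h).
\end{equation}
For $\theta=0$, moreover, $Q_+(h)\le V_0(h)\le9\,Q_+(h)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:each}.\end{proof}

Hence no functional of the coefficients can improve on $Q$ by more than a constant factor, even for a single filter, while bounding $V_\theta$. Although the noise spreads over the whole spectrum, the two endpoints determine its worst-case size.

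\subsection{Optimal Dependence on the Filter Order}

\begin{theorem}\label{thm:order}
Fix $K,F\ge1$, $L\ge2$ and $C_\sigma>0$. For an SGNN satisfying Assumptions \ref{as:h}--\ref{as:s}, let $R$ be the ratio of the left side of \eqref{eq:lip} to its right side.
\begin{enumerate}[(a)]
\item There is a universal $c>0$ such that, for every $\theta\in[0,1]$, some GRES model, SGNN and input have $R\ge c$.
\item For $\theta=1$ and every GRES model with $v>0$, the supremum of $R$ over SGNNs and inputs is $1$.
\item Let $\theta=1$ and $C_L\in(0,\sqrt K]$. Let every edge of the complete graph on $n\ge2$ nodes be dropped with probability $p$, and let the shift be the Laplacian divided by $n$. Then some SGNN and input have $R\to1$ as $p\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:order}.\end{proof}

The extremal networks use the admissible choice $\sigma(z)=C_\sigma z$. By (a), the best coefficient of $C_L^2$ has order
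\[
\min\big\{(1-\theta)^{-2},\ \ln(e+(1-\theta)K)\big\}.
\]
It is bounded in $K$ for each fixed $\theta$, but its supremum over $\theta$ grows like $\ln K$, as $1-\theta=K^{-1/2}$ shows. The logarithm arises on graphs with a nearly symmetric spectrum, and one random edge suffices to produce it.

\subsection{The Cost of Discrimination}

A filter separates two frequencies on average when its mean response $\bar h$ differs at them. The lower bound in \eqref{eq:each} turns such a separation into a lower bound on the variance.

\begin{corollary}\label{cor:disc}
For every filter and all distinct $\alpha,\beta\in(-1,1)$,
\begin{equation}\label{eq:disc}
V_\theta(h)\ge Q_+(h)\ge\frac{(1+\alpha)(1+\beta)(1-\alpha\beta)}{2}\Big(\frac{\bar h(\alpha)-\bar h(\beta)}{\alpha-\beta}\Big)^2 .
\end{equation}
The constant in the second inequality is the best one valid for all $K$.
\end{corollary}
\begin{proof}
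Summation by parts gives $\bar h(\alpha)=\bar h(1)-(1-\alpha)\sum_{r=1}^Kt_r(1)\alpha^{r-1}$. Therefore $\bar h(\beta)-\bar h(\alpha)=\sum_{r=1}^Kt_r(1)y_r$, with $y_r=(1-\alpha)\alpha^{r-1}-(1-\beta)\beta^{r-1}$. We have
\[
\sum_{r\ge1}y_r^2=\frac{1-\alpha}{1+\alpha}+\frac{1-\beta}{1+\beta}-\frac{2(1-\alpha)(1-\beta)}{1-\alpha\beta}=\frac{2(\alpha-\beta)^2}{(1+\alpha)(1+\beta)(1-\alpha\beta)},
\]
and Cauchy--Schwarz gives \eqref{eq:disc}. The tails $t_r(1)$ can be prescribed freely. Taking $t_r(1)=y_r$ for $r\le K$ approaches equality as $K\to\infty$.
\end{proof}

For $\theta=0$, this determines within a factor $9$ the infimum of $V_0(h)$ over filters whose mean response has slope $s$ between $\alpha,\beta\in[0,1)$. It is of order $s^2(1-\alpha\beta)$. Thus the trade-off suggested in \cite{source} holds for the worst-case variance, and no increase of the order removes it. Its cost, however, vanishes toward the top of the spectrum.

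\section{Concentration}\label{sec:conc}

We now bound the deviation of a single realization. The statement uses the original, unnormalized shifts.

\begin{theorem}\label{thm:tail}
Let $\theta=1$ and let the SGNN satisfy Assumptions \ref{as:h}--\ref{as:s}. Put $W=C_L^2v\Gamma C_\sigma^{2L}\|\bx\|^2$ and $b=2C_LF^{L-2}C_\sigma^L\|\bx\|$. For all $p$, $q$ and $u>0$,
\[
\Pr\Big(\|\bPhi-\E\bPhi\|>\sqrt W+\sqrt{2Wu}+\frac{bu}{3}\Big)\le e^{-u}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:tail}.\end{proof}

Here $W/n$ is the bound \eqref{eq:lip}, which is optimal by Theorem \ref{thm:order}. Neither $W$ nor $b$ contains $n$, $K$ or the number of edges as a factor. At the same confidence, the Markov argument of \cite[Prop.~1]{source} gives the radius $\sqrt W e^{u/2}$.

\section{Conclusions}\label{sec:end}

We identified the endpoint energy as the quantity that governs the worst-case variance of a stochastic graph filter. It leads to a non-asymptotic variance bound for SGNNs, to the optimal dependence on the filter order for every frequency interval, and to a lower bound on the cost of discrimination. For symmetric intervals the variance constant is exact and the deviations have exponential tails. For asymmetric intervals, the exact constants, the optimal factor $\mu$ and an analogue of Theorem \ref{thm:tail} remain open.

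\appendices

\section{Proof of Proposition \ref{prop:filter}}\label{app:filter}

Recall that $\rho=1$ in the appendices, so $\|\bS_k\|\le1$. Telescoping gives
\[
\bS_k\cdots\bS_1-\bar\bS^k=\sum_{r=1}^k\bar\bS^{k-r}\bE_r\bS_{r-1}\cdots\bS_1 .
\]
Multiplying by $h_k$ and summing over $k$ yields $(\bH-\bar\bH)\bx=\sum_rt_r(\bar\bS)\bE_r\bz_{r-1}$. The $r$th term depends only on $\bS_1,\dots,\bS_r$ and has mean zero given $\bS_1,\dots,\bS_{r-1}$. The terms are thus orthogonal, which is the identity in \eqref{eq:exact}. The inequality follows from $\|t_r(\bar\bS)\|\le\max_\Lambda|t_r|$ and
\[
\E\|\bE_r\bz_{r-1}\|^2=\E[\bz_{r-1}^\top\bSig\bz_{r-1}]\le v\|\bx\|^2 .
\]

For the last claim, fix $r$ and $\lambda\in\Lambda$, and consider the points of $\Lambda^K$
\begin{equation}\label{eq:points}
\blam=(\underbrace{1,\dots,1}_{r-1},1,\lambda,\dots,\lambda),\qquad\blam'=(\underbrace{1,\dots,1}_{r-1},0,\lambda,\dots,\lambda).
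\end{equation}
Then $t_r(\lambda)=h(\blam)-h(\blam')$, so $|t_r|\le2$ on $\Lambda$. For $s\in[-\theta,1]$ we have $(1-s)^2\le\frac{1+\theta}{1-\theta}(1-s^2)$. A variance is at most the second moment about any point. Conditioning on $\bz_{r-1}$ therefore gives
\[
\E\|\bE_r\bz_{r-1}\|^2\le\E\|(\bI-\bS_r)\bz_{r-1}\|^2\le\frac{1+\theta}{1-\theta}\big(\E\|\bz_{r-1}\|^2-\E\|\bz_r\|^2\big).
\]
The sum over $r$ telescopes to at most $\frac{1+\theta}{1-\theta}\|\bx\|^2$. Inserting this in the identity \eqref{eq:exact} proves the claim. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The bounds on $G(h)$ are Lemmas \ref{lem:max} and \ref{lem:lip} in Appendix \ref{app:lem}. It remains to prove \eqref{eq:main}.

\smallskip\noindent\textbf{One layer.} Let $\bH^1,\dots,\bH^m$ be distinct filters of the SGNN. Let $(\by^1,\dots,\by^m)$ be independent of them, with $\E\|\by^g\|^2\le Y$ for all $g$. We claim that
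\begin{equation}\label{eq:layer}
\E\Big\|\sum_{g=1}^m\bH^g\by^g\Big\|^2\le m^2\Big(1+\frac am\Big)Y .
\end{equation}
For $\theta=1$ this follows from $\|\bH^g\|\le1$ (Lemma \ref{lem:lip}). For $\theta<1$, independence splits the left side as
\[
\E\Big\|\sum_g\bar\bH^g\by^g\Big\|^2+\sum_g\E\|(\bH^g-\bar\bH^g)\by^g\|^2 .
\]
Since $\bar h(\lambda)=h(\lambda,\dots,\lambda)$, we have $\|\bar\bH^g\|\le1$, and the first term is at most $m^2Y$. The second is at most $maY$ by Proposition \ref{prop:filter}.

\smallskip\noindent\textbf{Resampling one filter.} Let $\bPhi_\ell^{fg}$ be the output after $\bH_\ell^{fg}$ is replaced by an independent copy. The Efron--Stein inequality \cite[Thm.~3.1]{BLM}, applied to each coordinate, states that
\begin{equation}\label{eq:ES}
n\Var[\bPhi]\le\frac12\sum_{\ell,f,g}\E\|\bPhi-\bPhi_\ell^{fg}\|^2 .
\end{equation}
Fix $(\ell,f,g)$. For $j\ne\ell$, let $m_j=1$ if $j\in\{1,\ell+1\}$ and $m_j=F$ otherwise. Set $A_j=C_\sigma^2m_j^2(1+a/m_j)$.

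By \eqref{eq:layer} and $\|\sigma(\by)\|\le C_\sigma\|\by\|$, we have $\E\|\bx_{\ell-1}^g\|^2\le\|\bx\|^2\prod_{j<\ell}A_j$. At layer $\ell$ the resampling changes only feature $f$. By Proposition \ref{prop:filter}, this change has mean square at most $2C_\sigma^2vG(h_\ell^{fg})\E\|\bx_{\ell-1}^g\|^2$. At a layer $j>\ell$, at most $m_j$ inputs differ between the two networks, and their differences are independent of the filters of that layer. Applying \eqref{eq:layer} to these differences, layer by layer, gives
\[
\frac12\E\|\bPhi-\bPhi_\ell^{fg}\|^2\le C_\sigma^2\,v\,G(h_\ell^{fg})\|\bx\|^2\prod_{j\ne\ell}A_j .
\]
We have $\prod_{j\ne\ell}m_j=w_\ell$. At most two of the $L-1$ indices $j\ne\ell$ lie in $\{1,\ell+1\}$, so $\prod_{j\ne\ell}(1+a/m_j)\le\mu$. Substitution in \eqref{eq:ES} proves \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{thm:each}}\label{app:each}

The upper bounds follow from Proposition \ref{prop:filter} and Lemma \ref{lem:max}. For the lower bounds, it suffices to show $Q_+\le V_\theta$ and $Q_-\le178V_\theta$.

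\smallskip\noindent\textbf{Upper endpoint.} Drop each edge of the complete graph on $n\ge2$ nodes with probability $p$, and use the Laplacian divided by $n$. All spectra lie in $[0,1]$. The subspace $\mathbf 1^\perp$ is invariant under every realization. On it, $\bar\bS=(1-p)\bI$ and $\bSig=v\bI$, with $v=2p(1-p)/n$. For nonzero $\bx\perp\mathbf 1$, identity \eqref{eq:exact} gives
\begin{equation}\label{eq:complete}
\frac{n\Var[\bH\bx]}{v\|\bx\|^2}=\sum_{r=1}^Kt_r(1-p)^2\big((1-p)^2+v\big)^{r-1}\longrightarrow Q_+\qquad(p\to0).
\end{equation}
Hence $Q_+\le V_\theta$.

\smallskip\noindent\textbf{Lower endpoint.} Let $\delta=1-\theta$. If $\delta>1/6$, then \eqref{eq:young} of Lemma \ref{lem:max}, with $\alpha=-\theta$ and $\beta=1$, gives $Q_-\le(2/\delta)^2Q_+\le144V_\theta$.

In the other cases we use a graph with adjacency matrix $\mathbf A$, divided by $\rho$, in which only one edge $e$ may be dropped. Let $\mathbf A_e$ be the adjacency matrix of that edge. Then $\bE_r=(\xi_{e,r}-\pi_e)\mathbf A_e/\rho$ and $v=p(1-p)/\rho^2$. Letting $p\to0$ in \eqref{eq:exact} gives, for every unit vector $\bx$,
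\begin{equation}\label{eq:oneedge}
V_\theta\ge\sum_{r=1}^K\|t_r(\mathbf A/\rho)\,\mathbf A_e\,(\mathbf A/\rho)^{r-1}\bx\|^2,
\end{equation}
provided that the two adjacency matrices have their spectra in $[-\theta\rho,\rho]$. For $\delta=0$, take a single edge, $\rho=1$ and $\bx=(1,-1)/\sqrt2$. Then \eqref{eq:oneedge} reads $V_\theta\ge Q_-$.

Now let $0<\delta\le1/6$. Let $\rho\ge3$ be the largest odd integer not exceeding $1/(2\delta)$, and put $s=\rho-1$. Since $1/(2\delta)<\rho+2\le5\rho/3$,
\begin{equation}\label{eq:rho}
4\delta\le2/\rho\le20\delta/3 .
\end{equation}
Join a hub to $s^2$ further nodes, and add a perfect matching on those nodes. Take two copies of this graph, and let $e$ join their hubs.

For $i=1,2$, let $\bu_i$ be the indicator of hub $i$ and let $\bw_i$ be the unit-norm indicator of the other nodes of copy $i$. The adjacency matrix of a realization acts by
\[
\bu_i\mapsto s\bw_i+\xi_e\bu_{3-i},\qquad \bw_i\mapsto s\bu_i+\bw_i .
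\]
On the orthogonal complement of these four vectors it acts as the matching, with eigenvalues $\pm1$. On their symmetric and antisymmetric combinations it acts as $\left[\begin{smallmatrix}\pm\xi_e&s\\ s&1\end{smallmatrix}\right]$. The eigenvalues of this matrix are nondecreasing in its upper-left entry, so they lie in $[-\sqrt{s^2+1},s+1]$. Since $\sqrt{s^2+1}\le s+\frac12\le\theta\rho$, the model is admissible.

With $e$ present, the unit vectors
\[
\bx=\tfrac12(\bu_1+\bu_2+\bw_1+\bw_2),\qquad \by=\tfrac12(\bu_1+\bu_2-\bw_1-\bw_2)
\]
are eigenvectors of $\mathbf A/\rho$ with eigenvalues $1$ and $-\nu$, where $\nu=1-2/\rho$. Also $\by^\top\mathbf A_e\bx=1/2$. Projecting each term of \eqref{eq:oneedge} on $\by$ gives $V_\theta\ge\frac14\|\bt(-\nu)\|^2$. By \eqref{eq:rho}, $\nu\le\theta$. Inequality \eqref{eq:young}, with $\alpha=-\theta$ and $\beta=-\nu$, then gives
\[
\|\bt(-\theta)\|\le\frac{1-\nu}{\delta}\|\bt(-\nu)\|\le\frac{20}{3}\|\bt(-\nu)\| .
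\]
Hence $Q_-\le4(20/3)^2V_\theta\le178V_\theta$. \qed

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

Take $\sigma(z)=C_\sigma z$ and give all filters the same coefficients. Then $\bPhi$ is $C_\sigma^L$ times a sum, over input--output paths, of products of independent filters applied to $\bx$. Consequently,
\[
\E[\bPhi\mid\bH_\ell^{fg}]-\E\bPhi=C_\sigma^Lw_\ell\,\bar\bH^{L-\ell}(\bH_\ell^{fg}-\bar\bH)\bar\bH^{\ell-1}\bx .
\]
These are the projections of $\bPhi-\E\bPhi$ on mutually orthogonal subspaces of $L^2$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
n\Var[\bPhi]\ge C_\sigma^{2L}\sum_{\ell,f,g}w_\ell^2\,\E\|\bar\bH^{L-\ell}(\bH-\bar\bH)\bar\bH^{\ell-1}\bx\|^2 .
\end{equation}

Let $h^\sharp$ be any nonconstant filter, with Lipschitz constant $C^\sharp$ and $U=\max_{\Lambda^K}|h^\sharp|$. For $0<\epsilon\le1/U$, the filter $h=1-\epsilon U+\epsilon h^\sharp$ satisfies Assumption \ref{as:h} with $C_L=\epsilon C^\sharp$. We have $\bH-\bar\bH=\epsilon(\bH^\sharp-\bar\bH^\sharp)$, while $\bar\bH\to\bI$ and $\mu\to1$ as $\epsilon\to0$. For a fixed model and input, \eqref{eq:bessel} therefore gives
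\begin{equation}\label{eq:lift}
\liminf_{\epsilon\to0}R\ge\frac{n\Var[\bH^\sharp\bx]}{\kappa(C^\sharp)^2v\|\bx\|^2}.
\end{equation}

For (a), take $h^\sharp$ from Lemma \ref{lem:ext}, and a model and input that attain at least $V_\theta(h^\sharp)/2$. By Theorem \ref{thm:each}, the right side of \eqref{eq:lift} is at least $c_0/360$.

For (b), take $h^\sharp=\lambda_1$ and let $\bx$ be a leading eigenvector of $\bSig$. The right side of \eqref{eq:lift} is then $1$, and $R\le1$ by Theorem \ref{thm:upper}.

For (c), take $h=1-s+s\lambda_1\cdots\lambda_K$ with $s=C_L/\sqrt K$, and a nonzero $\bx\perp\mathbf 1$. Assumption \ref{as:h} holds, and $Q_+=Ks^2=C_L^2$. On $\mathbf 1^\perp$ we have $\bar\bH=(1-s+s(1-p)^K)\bI\to\bI$. Now \eqref{eq:bessel} and \eqref{eq:complete} give $R\to1$. \qed

\section{Proof of Theorem \ref{thm:tail}}\label{app:tail}

The case $W=0$ follows from Theorem \ref{thm:upper}, so let $W>0$. Regard $Z=\|\bPhi-\E\bPhi\|$ as a function of the independent edge variables $\xi_i$, with means $\pi_i$. There is one variable for each filter, shift and random edge. Let $D_i$ be the change in $Z$ when $\xi_i$ goes from $0$ to $1$ with the other variables fixed.

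\smallskip\noindent\textbf{Differences.} Suppose that $\xi_i$ controls edge $e$ in shift $r$ of filter $(\ell,f,g)$. Switching it changes the output of this filter by
\[
\Big(\sum_{k=r}^Kh_k\bS_k\cdots\bS_{r+1}\Big)\bB_e\bz,\qquad \bz=\bS_{r-1}\cdots\bS_1\bx_{\ell-1}^g .
\]
The first factor has norm at most $\tau_r=\sum_{k\ge r}|h_k|$, and $\bz$ is the same for all $e$. By Lemma \ref{lem:lip}, $\sum_r\tau_r^2\le C_L^2$ and all filter realizations are contractions. With $m_j$ as in Appendix \ref{app:upper}, we obtain
\[
\|\bz\|\le\|\bx\|\prod_{j<\ell}C_\sigma m_j,\qquad |D_i|\le C_\sigma\tau_r\|\bB_e\bz\|\prod_{j>\ell}C_\sigma m_j .
\]
By \eqref{eq:v}, $\sum_e\pi_e(1-\pi_e)\|\bB_e\bz\|^2\le v\|\bz\|^2$. The product $C_L\|\bB_e\|$ is unchanged by the normalization, and $\|\bB_e\|\le2$ in the original units. Summing over edges, shifts and filters, we get at every configuration
\begin{equation}\label{eq:diff}
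\sum_i\pi_i(1-\pi_i)D_i^2\le W,\qquad\max_i|D_i|\le b .
\end{equation}

\smallskip\noindent\textbf{Entropy.} Write $\Ent\,Y=\E[Y\ln Y]-\E Y\ln\E Y$, and let a subscript $i$ denote integration over $\xi_i$ only. Put $\psi_i(s)=\ln\E_ie^{sZ}$. For $s\ge0$,
\[
\psi_i''(s)=\frac{\pi_i(1-\pi_i)D_i^2e^{sD_i}}{(1-\pi_i+\pi_ie^{sD_i})^2}\le\pi_i(1-\pi_i)D_i^2e^{sb},
\]
because the denominator is at least $\min\{1,e^{2sD_i}\}$. Moreover,
\[
\Ent_ie^{sZ}=\big(s\psi_i'(s)-\psi_i(s)\big)\E_ie^{sZ}=\E_ie^{sZ}\int_0^sy\,\psi_i''(y)\,dy .
\]
Entropy is subadditive: $\Ent\,Y\le\sum_i\E\,\Ent_iY$ \cite[Thm.~4.10]{BLM}. Since $D_i$ does not depend on $\xi_i$, \eqref{eq:diff} shows that $\psi(s)=\ln\E e^{s(Z-\E Z)}$ satisfies
\[
s\psi'(s)-\psi(s)\le W\int_0^sye^{yb}\,dy=s\varphi'(s)-\varphi(s),\qquad\varphi(s)=\frac{W}{b^2}(e^{sb}-1-sb).
\]
Thus $(\psi/s)'\le(\varphi/s)'$, and both quotients vanish as $s\to0$. It follows that
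\[
\psi(s)\le\varphi(s)\le\frac{Ws^2}{2(1-bs/3)},\qquad 0<s<3/b .
\]
The Chernoff bound \cite[Sec.~2.4]{BLM} gives $\Pr(Z>\E Z+\sqrt{2Wu}+bu/3)\le e^{-u}$. Finally, $\E Z\le\sqrt W$ by Theorem \ref{thm:upper}. \qed

\section{Lemmas and Proofs}\label{app:lem}

We set $t_r=0$ for $r>K$ and write $\delta=1-\theta$. We use the one-sided maximal inequality of Hardy and Littlewood \cite{HL}: for $y\in\ell^2$, the sequence $(My)_r=\sup_{m\ge1}\frac1m\sum_{j=0}^{m-1}|y_{r+j}|$ satisfies $\|My\|\le2\|y\|$.

\begin{lemma}\label{lem:max}
Every filter satisfies $G\le9Q$ and, if $\theta<1$, $G\le\big(\frac{3+\theta}{1-\theta}\big)^2Q_+$. Also, for $|\alpha|<1$ and any real $\beta$,
\begin{equation}\label{eq:young}
\|\bt(\alpha)\|\le\Big(1+\frac{|\alpha-\beta|}{1-|\alpha|}\Big)\|\bt(\beta)\| .
\end{equation}
\end{lemma}
\begin{proof}
From $t_r(\lambda)=h_r+\lambda t_{r+1}(\lambda)$ we get
\[
t_r(\alpha)-t_r(\beta)=\alpha\big(t_{r+1}(\alpha)-t_{r+1}(\beta)\big)+(\alpha-\beta)t_{r+1}(\beta).
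\]
Iterating yields
\begin{equation}\label{eq:res}
t_r(\alpha)=t_r(\beta)+(\alpha-\beta)\sum_{j\ge0}\alpha^jt_{r+1+j}(\beta).
\end{equation}
The triangle inequality in $\ell^2$ gives \eqref{eq:young}. For $0\le z<1$ and $y\in\ell^2$,
\[
(1-z)\sum_{j\ge0}z^j|y_{r+j}|=\sum_{m\ge1}m(1-z)^2z^{m-1}\cdot\frac1m\sum_{j=0}^{m-1}|y_{r+j}|\le(My)_r,
\]
since the weights $m(1-z)^2z^{m-1}$ sum to one. So \eqref{eq:res} implies
\begin{equation}\label{eq:pointwise}
|t_r(\alpha)|\le|t_r(\beta)|+\frac{|\alpha-\beta|}{1-|\alpha|}\,(M\bt(\beta))_{r+1}.
\end{equation}
If $|\beta|\le1$ and $\alpha$ lies between $0$ and $\beta$, the fraction is at most $1$ (the case $\alpha=\beta$ is trivial). Hence the maxima of $|t_r|$ over this segment form a sequence of norm at most $3\|\bt(\beta)\|$. Taking $\beta=1$ and $\beta=-\theta$ and adding the squared bounds gives $G\le9Q$.

If $\beta=1$ and $\alpha\in[-\theta,1)$, the fraction in \eqref{eq:pointwise} is at most $\frac{1+\theta}{1-\theta}$. Hence $\sqrt G\le\big(1+2\frac{1+\theta}{1-\theta}\big)\|\bt(1)\|=\frac{3+\theta}{1-\theta}\sqrt{Q_+}$.
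\end{proof}

\begin{lemma}\label{lem:lip}
Under Assumption \ref{as:h}, $G\le\kappa C_L^2$. If $\theta=1$, then also $\sum_{r=1}^K(\sum_{k\ge r}|h_k|)^2\le C_L^2$, and $\|\bH\|\le1$ for every realization.
\end{lemma}
\begin{proof}
Assumption \ref{as:h} gives $\|\nabla h\|\le C_L$ on $\Lambda^K$. At the point $\blam$ of \eqref{eq:points} we have $\partial_rh=t_r(\lambda)$, so $G\le KC_L^2$. Also $\bt(1)=\nabla h(1,\dots,1)$, so $Q_+\le C_L^2$, and Lemma \ref{lem:max} gives the second bound in \eqref{eq:kappa}. For the remaining claims, let $T_r=\max_\Lambda|t_r|$.

\smallskip\noindent\textbf{Late tails.} At the points \eqref{eq:points}, $\partial_jh(\blam)-\partial_jh(\blam')=t_r(\lambda)$ for every $j<r$. Therefore
\begin{equation}\label{eq:late}
(r-1)\,T_r^2\le4C_L^2 .
\end{equation}

\smallskip\noindent\textbf{Early tails.} Let $N=\min\{K,\lfloor1/\delta\rfloor\}$, with $N=K$ if $\delta=0$, and let $\tau_r=\sum_{k=r}^N|h_k|$. Set $\lambda_1=1$ and $\lambda_k=0$ for $k>N$. Choose $\lambda_2,\dots,\lambda_N\in\{1,-\theta\}$ successively so that the numbers $h_k\lambda_1\cdots\lambda_k$, $1\le k\le N$, are all nonnegative or all nonpositive. Note that $\theta\ge1/2$ whenever $N\ge2$. At this point $|\partial_rh|\ge\theta^{N-1}\tau_r$ for $r\le N$, with $0^0=1$. Thus
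\begin{equation}\label{eq:early}
\theta^{2(N-1)}\sum_{r=1}^N\tau_r^2\le C_L^2 .
\end{equation}

If $\theta=1$, then $T_r\le\tau_r$, and \eqref{eq:early} gives $G\le\sum_r\tau_r^2\le C_L^2$. Choosing the sign of $\lambda_1$ as well aligns all terms with $h_0$. Hence $\|\bH\|\le\sum_{k=0}^K|h_k|=\max|h|\le1$.

If $\theta<1$, then $\theta^{N-1}\ge(1-1/N)^{N-1}\ge1/e$. For $r\le N$ we have $T_r\le\tau_r+T_{N+1}$. So \eqref{eq:late} and \eqref{eq:early} give $\sum_{r\le N}T_r^2\le(e+2)^2C_L^2$. If $N<K$, then $N\ge1/(2\delta)$, and \eqref{eq:late} gives
\[
\sum_{r>N}T_r^2\le4C_L^2\sum_{j=N}^{K-1}\frac1j\le4C_L^2\big(1+\ln(2\delta K)\big).
\]
Since $(e+2)^2+4+4\ln2<30$, the third bound in \eqref{eq:kappa} follows.
\end{proof}

\begin{lemma}\label{lem:ext}
There is a universal $c_0>0$ with the following property. For all $\theta$ and $K$, some nonconstant filter of order at most $K$, with Lipschitz constant $C$ on $\Lambda^K$, has $Q\ge c_0\kappa C^2$.
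\end{lemma}
\begin{proof}
If $\delta>1/2$ or $\delta K<4$, then $\kappa\le64$, and $h=\lambda_1$ has $Q=2$ and $C=1$. Otherwise put $u=\ln(\delta K/2)\ge\ln2$. By \eqref{eq:kappa}, $\kappa\le53\min\{u,\delta^{-2}\}$. Take
\[
h_0=0,\qquad h_k=(-1)^k/\sqrt k\quad(1\le k\le K).
\]

\smallskip\noindent\textbf{Endpoint energy.} Let $J=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Bernoulli's inequality gives $\sum_{j=0}^{J-1}\theta^j\ge J/2$. For $J\le r\le K/2$, keeping the first $J$ terms gives
\[
|t_r(-\theta)|=\sum_{k=r}^K\frac{\theta^{k-r}}{\sqrt k}\ge\frac{J}{2\sqrt{2r}} .
\]
Therefore $Q\ge\frac{J^2}{8}\ln\frac{K}{2J}\ge u/(32\delta^2)$.

\smallskip\noindent\textbf{Lipschitz constant.} The gradient is affine in each coordinate, so its norm is largest at a vertex $\blam\in\{1,-\theta\}^K$. Put $P_k=\lambda_1\cdots\lambda_k$. Summation by parts gives
\begin{equation}\label{eq:parts}
\lambda_r\,\partial_rh(\blam)=\sum_{k=r}^Kh_kP_k=t_r(1)P_r+\sum_{k=r+1}^Kt_k(1)(P_k-P_{k-1}).
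\end{equation}
The coefficients alternate in sign and decrease in size, so $|t_k(1)|\le k^{-1/2}$. The sequence $P_k$ changes only where $\lambda_k=-\theta$, and the $i$th change has size $(1+\theta)\theta^{i-1}$. Hence $\sum_k|P_k-P_{k-1}|\le2/\delta$.

View \eqref{eq:parts} as a vector indexed by $r$. Its first term has norm at most $\sqrt{1+\ln K}$. The $k$th summand of the second term is constant on the coordinates $r<k$ and zero elsewhere, so its norm is at most $|P_k-P_{k-1}|$. As $|\lambda_r|\ge1/2$, we get $C\le2(\sqrt{1+\ln K}+2/\delta)$. Moreover $1+\ln K=u+1+\ln(2/\delta)\le u+\delta^{-2}$, and so
\[
C^2\le8(u+5\delta^{-2})\le48\max\{u,\delta^{-2}\}.
\]
Combining the two estimates gives $Q/C^2\ge\min\{u,\delta^{-2}\}/1536\ge\kappa/(53\cdot1536)$.
\end{proof}

\end{document}
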